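\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\def\A{{\bf A}}\def\G{{\bf G}}\def\X{{\bf X}}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\g{{\bf g}}\def\h{{\bf h}}
\def\e{{\bf e}}\def\s{{\bf s}}\def\vv{{\bf v}}\def\dd{{\bf d}}\def\one{{\bf 1}}
\def\Prob{\mathbb{P}}\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}
\def\N{\mathcal{N}}\def\C{\mathcal{C}}\def\B{\mathcal{B}}\def\T{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Exact Error Exponent of Weighted $\ell_1$ Minimization\\ for Nonuniform Sparse Models and Non-Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted $\ell_1$ minimization for signals whose entries fall into several classes with different sparsity fractions. Khajehnejad, Xu, Avestimehr and Hassibi proved that, for Gaussian measurements, the failure probability is exponentially small above a critical measurement ratio. We compute its exact exponent for \emph{every} i.i.d.\ ensemble with mean zero and finite variance, at every ratio $\delta\in(0,1)$. The exponent is $\min\{I(\delta),\delta\log(1/q)\}$. The function $I$ is explicit and does not depend on the ensemble, and $q$ is the larger of the probability that an entry vanishes and the probability that two entries coincide. Thus all ensembles without atoms, including heavy-tailed ones, have the Gaussian exponent, while an ensemble with atoms has a strictly smaller one for sufficiently sparse signals. We also find the weights that maximize the exponent, and extend the results to compressible signals and to $0/1$ matrices.
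\end{abstract}

\section{Introduction}

Compressed sensing reconstructs a sparse vector of length $n$ from $m<n$ linear measurements, most often by $\ell_1$ minimization. If some groups of entries are known to be sparser than others, it is natural to give them larger weights. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} analyzed this method using Grassmann angles. Their main result (Theorems 4.3 and 5.3 there) gives a ratio $\delta_c$ above which the failure probability tends to zero exponentially fast. It provides an upper bound on that probability, and its proof requires the rotation invariance of the Gaussian ensemble.

The Gaussian case is now well understood. The threshold is the statistical dimension of a descent cone \cite{ALMT}, the weights that minimize it are known \cite{OKH,Flinth}, and the $\ell_1$ transition has a normal profile \cite{GNP}. Stojnic \cite{Sto} computed the exact Gaussian error exponents for ordinary $\ell_1$ minimization and for its variant with a partially known support.

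For other ensembles, Donoho and Tanner \cite{DT} observed that the threshold does not move. This has been proved for independent entries \cite{BLM,OT}, for a class of matrices with independent rows \cite{ASH}, and recently for many structured matrices \cite{Chen}. These theorems say when the failure probability tends to zero, but do not identify its exponential rate. The rate cannot be universal in general. A $\pm1$ matrix has two equal columns on the support with probability at least $2^{-m}$, and recovery then fails. One could fear many further mechanisms, since an event of probability $e^{-cn}$ can change entire columns.

The contribution of this paper is to show that zero columns and repeated columns are the only corrections at the exponential scale. Under a second moment assumption, the failure probability is, up to a factor $e^{o(n)}$, the Gaussian one plus the probability of such a column. This gives matching upper and lower bounds for any number of classes and any positive weights, and it lets us optimize the weights for reliability. The answer resembles the one for the singularity probability of discrete square matrices \cite{Tik,JSS}, although we do not use those results. Universal large deviations were also found for the largest eigenvalue, under a sharp sub-Gaussian assumption \cite{GH}.

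Several of our tools are borrowed. The Gaussian computation combines Stojnic's use of Gordon's inequality at the exponential scale \cite{Sto} with the Steiner formula of \cite{MT}, and we claim little novelty for it. Separating concentrated vectors from spread ones is standard for smallest singular values \cite{RV}, as is random rounding \cite{Liv}. Lindeberg's method was applied to smoothed minima in \cite{KM,OT}; we use it with multiplicative errors.

Section \ref{sec:not} fixes notation and Section \ref{sec:model} describes the model. The results are stated in Section \ref{sec:main} and derived in Section \ref{sec:der}. The proofs of the auxiliary lemmas are in the Appendix.

\section{Basic Definitions and Notations}\label{sec:not}

Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean norm, $\N(\A)$ for the null space of $\A$, and $\A_J$ for the columns indexed by $J$. The vector $\z_J$ agrees with $\z$ on $J$ and vanishes on the complement $\overline J$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and logarithms are natural. The letters $g,\g,\h$ denote independent standard Gaussian variables and vectors, and $\G$ denotes a matrix with i.i.d.\ $N(0,1/n)$ entries.

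\begin{definition}
The \emph{loss} of a vector $\y$ is $\rho(\y)=\sum_i y_i^2/(1+y_i^2)$.
\end{definition}
\noindent It has the following elementary properties, where $0<t\le1$:
\begin{equation}\label{eq:rho}
\rho(\y)\le\|\y\|^2,\quad \rho(\y+\y')\le2\rho(\y)+2\rho(\y'),\quad
\#\{i:|y_i|>t\}\le\frac{2\rho(\y)}{t^2},\quad \sum_{|y_i|\le1}y_i^2\le2\rho(\y).
\end{equation}
We use two published results.

\begin{fact}[Gordon \cite{Gor}]\label{f:gordon}
Let $\G$ be $m\times n$ and let $\T$ be a compact set of unit vectors. For every real $y$, with $\g\in\R^n$ and $\h\in\R^m$,
\[
\Prob\Big\{\sqrt n\min_{\vv\in\T}\|\G\vv\|+g<y\Big\}\le\Prob\Big\{\|\h\|-\max_{\vv\in\T}\g^T\vv<y\Big\}.
\]
\end{fact}

\begin{fact}[Steiner and Crofton formulas \cite{MT,ALMT}]\label{f:cone}
Let $\C\subset\R^n$ be a closed convex cone with polar $\C^\circ$. There is a random variable $V\in\{0,\dots,n\}$ such that $\dist^2(\g,\C^\circ)$ is distributed as a chi-square variable with $V$ degrees of freedom, and
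$\Prob\{\N(\G)\cap\C\ne\{0\}\}\ge\Prob\{V\ge m+1\}$ when $\G$ is $m\times n$.
\end{fact}

\section{Problem Description}\label{sec:model}

We use the nonuniform sparse model of \cite{KXAH}. The indices $\{1,\dots,n\}$ are partitioned into classes $K_1,\dots,K_u$. The signal $\x_0$ has support $S$ and signs $s_j$, $j\in S$. As $n\to\infty$,
\[
\frac{|K_i|}{n}\to\gamma_i>0,\qquad \frac{|S\cap K_i|}{|K_i|}\to p_i\in[0,1],\qquad \frac mn\to\delta\in(0,1),
\]
and we assume $\bar p=\sum_i\gamma_ip_i\in(0,1)$. Fix $\omega_1,\dots,\omega_u>0$, let $w_j=\omega_i$ for $j\in K_i$, and put $W=\max_i\omega_i$. The decoder is
\begin{equation}\label{eq:prog}
\min_{\A\x=\A\x_0}\ \sum_{j=1}^nw_j|x_j|.
\end{equation}
The $m\times n$ matrix $\A$ has i.i.d.\ entries distributed as $\xi/\sqrt n$. The law of $\xi$ is fixed. Until Section \ref{sec:gen} our only assumption on it is
\[
\E\xi=0,\qquad\E\xi^2=1.
\]
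With $\xi'$ an independent copy of $\xi$, define
\[
q=\max\big\{\Prob\{\xi=0\},\ \Prob\{\xi=\xi'\}\big\}<1.
\]

Let $E$ be the event that $\x_0$ is the unique solution of (\ref{eq:prog}). The directional derivative of the objective at $\x_0$ is
\[
f(\z)=\sum_{j\in S}w_js_jz_j+\sum_{j\notin S}w_j|z_j|,\qquad |f(\z)-f(\z')|\le W\|\z-\z'\|_1.
\]
The objective is convex and piecewise linear, so
\begin{equation}\label{eq:null}
E^c\ \text{occurs}\iff f(\z)\le0\ \text{for some nonzero }\z\in\N(\A).
\end{equation}
All estimates below are uniform over supports with the given class counts and over signs. They therefore also hold for a random signal independent of $\A$.

\section{Summary of Main Results}\label{sec:main}

We address two questions.
\begin{itemize}
\item \textbf{Problem 1.} Given the model, the weights and the law of $\xi$, what is the limit of $-\frac1n\log\Prob\{E^c\}$?
\item \textbf{Problem 2.} Given the model and $\delta$, which weights maximize this limit?
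\end{itemize}
For $\lambda,x\ge0$, let $\ell=\lambda+\frac12(e^{2\lambda}-1)x^2$ and define
\begin{align*}
\psi_p(\lambda,x)&=p\,\ell+(1-p)\log\big(2\Phi(x)-1+2e^{\ell}\,\Phi(-e^\lambda x)\big),\\
\Lambda(\lambda,t)&=\sum_{i=1}^u\gamma_i\psi_{p_i}(\lambda,t\omega_i),\qquad
I(\delta)=\sup_{\lambda,t\ge0}\{\lambda\delta-\Lambda(\lambda,t)\}.
\end{align*}
The main theorem answers Problem 1.

\begin{thm}\label{thm:main}
For every law of $\xi$ with mean zero and variance one, and every $\delta\in(0,1)$,
\begin{equation}\label{eq:main}
\boxed{\ \lim_{n\to\infty}-\frac1n\log\Prob\{E^c\}=\min\Big\{I(\delta),\ \delta\log\frac1q\Big\}\ }
\end{equation}
where $\log(1/0)=\infty$. The limit is finite, and it is positive if and only if $\delta>\delta_*$, where
\begin{equation}\label{eq:star}
\delta_*=\min_{t\ge0}\sum_{i=1}^u\gamma_i\Big(p_i(1+t^2\omega_i^2)+(1-p_i)\,\E(|g|-t\omega_i)_+^2\Big).
\end{equation}
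\end{thm}

In particular $\delta_*\le\delta_c$, and the exponential decay proved in \cite{KXAH} holds for all these ensembles. If $\xi$ has no atoms, the exponent is $I(\delta)$. For $\pm1$ entries it is $\min\{I(\delta),\delta\log2\}$.

Both terms in (\ref{eq:main}) matter when $q>0$. The function $I$ is continuous and vanishes at $\delta_*$, so every ensemble has the Gaussian exponent on an interval above the threshold. On the other hand, $\Phi(-y)\le\varphi(y)/y$ gives $\psi_p(\lambda,x)\le p\ell+\log(1+2\varphi(x)/x)$. Taking $t=1$ and $e^{2\lambda}=1/\bar p$, we get $I(\delta)\ge\frac\delta2\log(1/\bar p)-C$, where $C$ depends only on the weights. So for fixed $\delta$ and weights, the second term is the smaller one once $\bar p$ is small.

The next theorem answers Problem 2. It replaces a search over $u$ weights by scalar problems coupled through a single parameter.

\begin{thm}\label{thm:weights}
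Suppose $0<p_i<1$ for all $i$. The largest value of $I(\delta)$ over all positive weights is
\[
I_{\rm opt}(\delta)=\max_{\lambda\ge0}\Big\{\lambda\delta-\sum_{i=1}^u\gamma_i\min_{x\ge0}\psi_{p_i}(\lambda,x)\Big\}.
\]
If $I_{\rm opt}(\delta)>0$ and $\lambda^*$ is a maximizer, then the weights $\omega_i=\arg\min_x\psi_{p_i}(\lambda^*,x)$ maximize the exponent (\ref{eq:main}) for all laws of $\xi$ simultaneously.
\end{thm}

Stability costs an arbitrarily small part of the exponent. Moreover, when many supports must be recovered at once, the term involving $q$ is paid only once.

\begin{thm}\label{thm:robust}
Let $\mathcal F$ be a family of at most $e^{n\sigma}$ signed supports $(S,\s)$ with the given class counts, and let $\epsilon>0$. There is a constant $C$ such that, for large $n$, the following holds with probability at least $1-e^{-n(I(\delta)-\sigma-\epsilon)}-(q+\epsilon)^m$. For every $(S,\s)\in\mathcal F$ and every $\x_0\in\R^n$ with signs $\s$ on $S$, each solution $\hat\x$ of (\ref{eq:prog}) satisfies
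\[
\|\hat\x-\x_0\|_1\le C\,\|(\x_0)_{\overline S}\|_1.
\]
\end{thm}

Taking for $\mathcal F$ all supports, with one or all sign patterns on each, extends the sectional and strong union bounds of \cite{KXAH} to these ensembles. We do not claim that those union bounds are tight.

\section{Derivation of the Main Results}\label{sec:der}

The difficulty is that (\ref{eq:null}) asks for an exact null vector, whose entries may be very uneven. A comparison with the Gaussian ensemble is available only for approximate null vectors with bounded entries. We first state the Gaussian estimates and the comparison, and then close this gap in each direction.

\subsection{The Gaussian Exponent}

The following lemmas are proved in Appendix \ref{app:gauss}. The first bounds the probability of a near failure from above. The second bounds the probability of a failure with a margin from below.

\begin{lem}\label{lem:gup}
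For every $\epsilon>0$ there is $\eta>0$ such that, for large $n$ and $\G$ with at least $(\delta-\eta)n$ rows,
\[
\Prob\{\exists\,\vv:\ \|\vv\|=1,\ f(\vv)\le\eta\sqrt n,\ \|\G\vv\|\le\eta\}\le e^{-n(I(\delta)-\epsilon)}.
\]
\end{lem}

\begin{lem}\label{lem:glow}
The function $I$ is finite and continuous on $(0,1)$, and $I(\delta)>0$ exactly when $\delta>\delta_*$. For $\delta'\in(0,1)$ and $\epsilon>0$ there is $a>0$ such that, for large $n$ and $\G$ with at most $\delta'n$ rows,
\[
\Prob\{\exists\,\z\in\N(\G):\ \|\z\|=\sqrt n,\ f(\z)\le-an\}\ge e^{-n(I(\delta')+\epsilon)}.
\]
\end{lem}

\subsection{Rounding and Exchange of the Ensemble}

With only two moments, the operator norm of $\A$ cannot be controlled with exponentially high probability. The next lemma serves in its place. Both lemmas of this subsection are proved in Appendix \ref{app:exch}, and both allow $\xi$ to be Gaussian.

\begin{lem}\label{lem:round}
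Let $\X$ have at most $n$ rows and at most $n$ columns, with i.i.d.\ entries distributed as $\xi/\sqrt n$. For $\kappa,K>0$ and all sufficiently small $\Delta>0$ (independently of $n$), the following holds with probability at least $1-e^{-Kn}$. For every $\z$ there is $\tilde\z$ with entries in $\Delta\Z$ such that
\[
\|\tilde\z-\z\|_\infty\le\Delta,\qquad\|\tilde\z\|_1\le3\|\z\|_1,\qquad\rho(\X(\tilde\z-\z))\le\kappa n.
\]
\end{lem}

\begin{lem}\label{lem:exch}
Fix $\kappa,K,L,M>0$ and two laws with the same finite first and second moments. Let $\X,\X'$ have $n$ columns, the same number (at most $n$) of rows, and independent entries. Suppose they agree on a set $J$ of columns, and that outside $J$ the entries of $\sqrt n\X$ and $\sqrt n\X'$ have the two given laws. Let $\T\subset\R^n$ have at most $e^{Mn}$ elements, each with $\|\z_{\overline J}\|_\infty\le L$. Then, uniformly in $J$ and $\T$,
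\[
\Prob\Big\{\min_{\z\in\T}\rho(\X\z)\le\kappa n\Big\}\le e^{o(n)}\Big(\Prob\Big\{\min_{\z\in\T}\rho(\X'\z)\le2\kappa n\Big\}+e^{-Kn}\Big).
\]
\end{lem}

\subsection{Upper Bound on the Failure Probability}\label{sec:up}

We divide null vectors according to their $\ell_1$ norm. The concentrated ones produce the term involving $q$, through the following lemma, which is proved in Appendix \ref{app:small}.

\begin{lem}\label{lem:small}
Let $\xi_j$ be independent copies of $\xi$. Then $\lim_{t\downarrow0}\sup\Prob\{|\sum_jb_j\xi_j|\le t\}\le q$, where the supremum is over unit vectors $(b_j)$ of all finite dimensions.
\end{lem}

\begin{lem}\label{lem:conc}
For every $\epsilon>0$ there is $r>0$ such that, for large $n$,
\[
\Prob\{\exists\,\z\in\N(\A):\ \|\z\|=\sqrt n,\ \|\z\|_1\le rn\}\le(q+\epsilon)^m.
\]
\end{lem}

\begin{proof}
We may assume $q+\epsilon<1$. By Lemma \ref{lem:small} there is $t\in(0,1)$ such that $\Prob\{|(\A\vv)_1|\le t\}\le q+\epsilon/2$ whenever $\|\vv\|\ge\sqrt n/2$. Fix a small $\eta>0$, and apply Lemma \ref{lem:round} with $\kappa=\eta t^2/2$, $K=\log(2/\epsilon)$ and $\Delta\le1/2$.

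A vector $\z$ as in the statement is rounded to $\tilde\z$ with $\|\tilde\z\|\ge\sqrt n/2$. By (\ref{eq:rho}), at most $\eta n$ entries of $\A\tilde\z$ exceed $t$ in modulus. The integer vector $\tilde\z/\Delta$ has $\ell_1$ norm at most $N=\lceil3rn/\Delta\rceil$, and there are at most $\binom{2n+N}{N}$ such vectors. The rows are independent, so the probability in question is at most
\[
e^{-Kn}+\binom{2n+N}{N}\binom{m}{\lfloor\eta n\rfloor}(q+\epsilon/2)^{m-\eta n}.
\]
Choose first $\eta$, and then $r$, small enough.
\end{proof}

A spread vector may still have a few very large entries, and the corresponding columns cannot be replaced by Gaussian ones. We keep these columns. Once the others are Gaussian, we project away the span of the kept columns, at the price of a few measurements.

\begin{lem}\label{lem:spread}
For all $r,\epsilon>0$ there is $a>0$ such that, for large $n$,
\[
\Prob\{\exists\,\z\in\N(\A):\ \|\z\|=\sqrt n,\ \|\z\|_1\ge rn,\ f(\z)\le an\}\le e^{-n(I(\delta)-\epsilon)}.
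\]
\end{lem}

\begin{proof}
Take $\eta$ from Lemma \ref{lem:gup} with $\epsilon/2$ in place of $\epsilon$. Choose $L\ge1$ so large that
\[
\frac5L\le\frac r2,\qquad\frac{4+10W}{rL}\le\eta,\qquad\frac9{L^2}\le\eta,
\]
and that $\{1,\dots,n\}$ has at most $e^{\epsilon n/8}$ subsets of size at most $4n/L^2$. Put $a=1/L$, $\kappa=1/L^2$ and $K=I(\delta)+1$.

Apply Lemma \ref{lem:round} with $\Delta\le1/L$. A vector $\z$ as in the statement is rounded to $\tilde\z$ with $\|\tilde\z\|\le2\sqrt n$ and $\rho(\A\tilde\z)\le\kappa n$. The set $J=\{j:|\tilde z_j|>L\}$ has at most $4n/L^2$ elements, and $\|\tilde\z_J\|_1\le4n/L$. Hence $\vv=\tilde\z_{\overline J}$ satisfies $\|\vv-\z\|_1\le5n/L$, and so
\begin{equation}\label{eq:v}
\|\vv\|_\infty\le L,\qquad\|\vv\|\ge\frac{\|\vv\|_1}{\sqrt n}\ge\frac{r\sqrt n}2,\qquad f(\vv)\le\frac{(1+5W)n}L.
\end{equation}

Now fix $J$. Let $\T_J$ consist of all $\tilde\z\in\Delta\Z^n$ with $\|\tilde\z\|\le2\sqrt n$ for which $\vv=\tilde\z_{\overline J}$ satisfies (\ref{eq:v}). It has at most $e^{Mn}$ elements, with $M$ depending only on $\Delta$. By Lemma \ref{lem:exch} we may pass to the event that, for some $\tilde\z\in\T_J$,
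\begin{equation}\label{eq:hyb}
\y=\A\tilde\z_J+\G\vv\quad\text{satisfies}\quad\rho(\y)\le2n/L^2,
\end{equation}
where $\G$ is independent of $\A$. By (\ref{eq:rho}), there is then a set $R$ of at most $4n/L^2$ rows with $\|\y_{\overline R}\|\le2\sqrt n/L$.

Fix $R$ and condition on $\A$. Let the rows of $\mathbf P$ be an orthonormal basis of the subspace of $\R^m$ orthogonal to the columns of $\A_J$ and to the coordinate vectors $\e_i$, $i\in R$. Then $\mathbf P\G$ has i.i.d.\ $N(0,1/n)$ entries and at least $m-8n/L^2\ge(\delta-\eta)n$ rows. Also $\|\mathbf P\G\vv\|=\|\mathbf P\y_{\overline R}\|\le2\sqrt n/L$. By (\ref{eq:v}) and the choice of $L$, the vector $\vv/\|\vv\|$ realizes the event of Lemma \ref{lem:gup} for $\mathbf P\G$.

Summing over $R$ and $J$, the probability in the statement is at most
\[
e^{-Kn}+e^{\epsilon n/8+o(n)}\big(e^{\epsilon n/8}e^{-n(I(\delta)-\epsilon/2)}+e^{-Kn}\big)\le e^{-n(I(\delta)-\epsilon)}.\qedhere
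\]
\end{proof}

By (\ref{eq:null}) and Lemmas \ref{lem:conc} and \ref{lem:spread}, for every $\epsilon>0$ and large $n$,
\begin{equation}\label{eq:upper}
\Prob\{E^c\}\le(q+\epsilon)^m+e^{-n(I(\delta)-\epsilon)}.
\end{equation}

\subsection{Lower Bound on the Failure Probability}\label{sec:low}

Here we must turn an approximate null vector into an exact one. The pseudoinverse is not suitable, because a discrete matrix may be ill conditioned with a probability larger than the one we are estimating. Instead we give up a few equations. The following lemma is proved in Appendix \ref{app:repair}.

\begin{lem}\label{lem:repair}
Let $\X$ have $n$ columns, at most $\delta'n$ rows with $\delta'<1$, and i.i.d.\ entries distributed as $\xi/\sqrt n$. For $\eta,K>0$ there is $\kappa_0>0$ such that, for large $n$, the following holds with probability at least $1-2e^{-Kn}$. Whenever $\rho(\X\vv)\le\kappa n$ with $\kappa\le\kappa_0$, there is $\dd$ with $\|\dd\|^2\le3\sqrt\kappa\,n$ such that $\X(\vv+\dd)$ has at most $\eta n$ nonzero entries.
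\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take distinct $j,j'\in S$. If column $j$ vanishes, or columns $j$ and $j'$ are equal, then $\N(\A)$ contains a nonzero $\z$ supported on $S$. Since $f(-\z)=-f(\z)$ for such a vector, recovery fails. Thus $\Prob\{E^c\}\ge q^m$. In view of (\ref{eq:upper}) and Lemma \ref{lem:glow}, it remains to prove that
\begin{equation}\label{eq:lower}
\Prob\{E^c\}\ge e^{-n(I(\delta')+3\epsilon)-o(n)}\qquad\text{for all }\delta'\in(\delta,1),\ \epsilon>0.
\end{equation}
Take $a$ from Lemma \ref{lem:glow}. Let $k=\lceil n/L^2\rceil$, with $L$ so large that $W/L\le a/4$ and, for large $n$, $m+2k\le\delta'n$ and $\binom nk\le e^{\epsilon n}$.

\emph{Step 1: a bounded Gaussian null vector.} Let $\G$ have $m+2k$ rows and let $\z$ be as in Lemma \ref{lem:glow}. Let $J$ index its $k$ largest entries in modulus. Then $\|\z_J\|_1\le\sqrt{kn}\le2n/L$, so $\vv=\z_{\overline J}$ belongs to
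\[
\T_0=\{\vv:\ \|\vv\|\le\sqrt n,\ \|\vv\|_\infty\le L,\ f(\vv)\le-an/2\}.
\]
Moreover $\G\vv$ lies in the column span of $\G_J$. For fixed $J$, projecting the other columns onto the orthogonal complement of this span gives a Gaussian matrix with $m+k$ rows. A union bound over $J$ therefore shows that an $(m+k)\times n$ Gaussian matrix $\G'$ satisfies
\begin{equation}\label{eq:step1}
\Prob\{\N(\G')\cap\T_0\ne\emptyset\}\ge e^{-n(I(\delta')+2\epsilon)}.
\end{equation}

\emph{Step 2: exchange.} Put $K=I(\delta')+2\epsilon+1$, and take $\kappa_0$ from Lemma \ref{lem:repair} with $\eta=1/L^2$. Choose $\kappa\le\kappa_0/2$ with $W(3\sqrt{2\kappa})^{1/2}<a/4$. Apply Lemma \ref{lem:round} to $\G'$ with $\Delta\le\min\{1/2,a/(5W)\}$. It rounds a null vector in $\T_0$ to an element $\tilde\vv$ of
\[
\T=\{\vv\in\Delta\Z^n:\ \|\vv\|_\infty\le L+1,\ f(\vv)\le-an/4\}
\]
with $\rho(\G'\tilde\vv)\le\kappa n$. Let $\A'$ be $(m+k)\times n$ with i.i.d.\ entries distributed as $\xi/\sqrt n$. By (\ref{eq:step1}), the choice of $K$, and Lemma \ref{lem:exch} with $J=\emptyset$,
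\[
\Prob\Big\{\min_{\vv\in\T}\rho(\A'\vv)\le2\kappa n\Big\}\ge e^{-n(I(\delta')+2\epsilon)-o(n)}.
\]

\emph{Step 3: an exact null vector.} The same lower bound holds after we remove the exceptional event of Lemma \ref{lem:repair}. On what remains there is $\z=\vv+\dd$ with $f(\z)\le-an/4+W\sqrt n\|\dd\|<0$, such that $\A'\z$ has at most $k$ nonzero entries. By (\ref{eq:null}), recovery fails for some $m$ rows of $\A'$. Any fixed $m$ rows have the law of $\A$, and there are $\binom{m+k}k\le e^{\epsilon n}$ choices. This proves (\ref{eq:lower}).
\end{proof}

\subsection{Computation of the Optimal Weights}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
For all weights and all $t$ we have $\Lambda(\lambda,t)\ge\sum_i\gamma_i\min_x\psi_{p_i}(\lambda,x)$, so $I(\delta)\le I_{\rm opt}(\delta)$. Apply Appendix \ref{app:gauss} to each class separately. It shows that $\min_x\psi_{p_i}(\lambda,x)$ is continuous in $\lambda$, is at least $\lambda-C$ for large $\lambda$, and is attained at a unique positive $x$ when $\lambda>0$. Hence $\lambda^*$ exists, and $\lambda^*>0$ if $I_{\rm opt}(\delta)>0$. With the stated weights, the choice $(\lambda,t)=(\lambda^*,1)$ gives $I(\delta)=I_{\rm opt}(\delta)$. Finally, $q$ does not depend on the weights.
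\end{proof}

\subsection{Robustness}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
The event in Lemma \ref{lem:conc} does not involve the signal. Exclude it, and exclude the event of Lemma \ref{lem:spread} for each member of $\mathcal F$. Then, for each member, $f(\z)\ge a\sqrt n\|\z\|\ge a\|\z\|_1$ on $\N(\A)$. For $\z=\hat\x-\x_0$, optimality and the triangle inequality give
\[
0\ge\sum_jw_j\big(|(\x_0)_j+z_j|-|(\x_0)_j|\big)\ge f(\z)-2W\|(\x_0)_{\overline S}\|_1.
\]
The claim follows with $C=2W/a$.
\end{proof}

\subsection{Generalizations}\label{sec:gen}

When the signs of the signal are random, as they are in \cite{KXAH}, the assumption $\E\xi=0$ can often be dropped.

\begin{thm}\label{thm:mean}
Let $\xi$ have variance one and any mean $\mu$, and suppose that $\Prob\{\xi=0\}\ge\Prob\{\xi=x\}$ for all $x$. Let the signs $s_j$ be independent, uniform, and independent of $\A$. Then (\ref{eq:main}) holds, with $q=\Prob\{\xi=0\}$.
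\end{thm}

After scaling, this covers every atomless law with finite variance, and $0/1$ matrices whose density of ones lies in $(0,1/2]$.

\begin{proof}
Here $q$ is the mass of the largest atom of $\xi$. The proofs in the Appendix show that Lemmas \ref{lem:round}, \ref{lem:exch}, \ref{lem:small} and \ref{lem:repair} remain valid, and hence so does Lemma \ref{lem:conc}. We now compare $\xi$ with $\mu+g$. For the upper bound, the vector $\y$ in (\ref{eq:hyb}) acquires a multiple of the all-ones vector $\one$, and we require $\mathbf P$ to annihilate $\one$ as well.

For the lower bound we start from (\ref{eq:step1}). Multiply the columns of $\G'$ and the signs $s_j$ by common independent uniform signs $\varepsilon_j$. This preserves the law of $(\G',\s)$, and turns a null vector $\vv\in\T_0$ into $(\varepsilon_jv_j)_j$ without changing the value of $f$. By Chebyshev's inequality, $|\sum_j\varepsilon_jv_j|\le2\sqrt n$ with probability at least $3/4$. So, at the cost of this factor, we may also require $|\one^T\vv|\le2\sqrt n$ in (\ref{eq:step1}).

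Put $\vv'=\vv-(\one^T\vv/n)\one$ and $\G_\mu=\G'+\mu\one\one^T/\sqrt n$. Then $\|\vv'-\vv\|_\infty\le2/\sqrt n$. Also $\|\G_\mu\vv'\|\le2\|\G'\one\|/\sqrt n\le2n^{1/4}$, outside an event of probability $e^{-cn^{3/2}}$. Apply Lemma \ref{lem:round} to $\G_\mu$ and $\vv'$ with $\kappa/3$. By (\ref{eq:rho}) we get $\tilde\vv\in\T$ with $\rho(\G_\mu\tilde\vv)\le\kappa n$. The rest of Steps 2 and 3 applies conditionally on $\s$, and we average over $\s$.
\end{proof}

\section{Conclusion and Future Work}

We determined the error exponent of weighted $\ell_1$ minimization for all centered i.i.d.\ ensembles of finite variance, together with the weights that maximize it. The ensemble enters only through the number $q$. Three questions remain: the subexponential factors in $\Prob\{E^c\}$, the exponent of the success probability below $\delta_*$ for non-Gaussian entries, and noncentered laws whose largest atom is not at zero.

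\appendix
\noindent{\Large\bf Appendix. Proof of Important Lemmas}

\section{Proof of Lemmas \ref{lem:gup} and \ref{lem:glow}}\label{app:gauss}

The function $f$ is the support function of
$\B=\{\y:\ y_j=w_js_j\text{ on }S,\ |y_j|\le w_j\text{ off }S\}$. For $t\ge0$ put
\[
D_t=\dist^2(\g,t\B)=\sum_{j\in S}(g_j-tw_js_j)^2+\sum_{j\notin S}(|g_j|-tw_j)_+^2.
\]
Let $\zeta=(1-e^{-2\lambda})/2$. Completing the square gives
\[
\E e^{\zeta(g-x)^2}=e^\ell,\qquad\E e^{\zeta(|g|-x)_+^2}=2\Phi(x)-1+2e^\ell\Phi(-e^\lambda x).
\]
Therefore $\frac1n\log\E e^{\zeta D_t}\to\Lambda(\lambda,t)$, and the derivatives in $t$ converge as well.

For $\lambda>0$, the function $t\mapsto\Lambda(\lambda,t)$ is a positive multiple of $t^2$ plus a nonnegative convex function, because $\bar p>0$. Its derivative at $0$ is negative, because $\bar p<1$. It thus has a unique minimizer $t_\lambda>0$. Write $\Lambda(\lambda)=\min_t\Lambda(\lambda,t)$, so that $\Lambda(0)=0$ and $0\le\Lambda(\lambda)\le\Lambda(\lambda,0)=\lambda$.

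With $y=e^\lambda x$, the bound $2e^{y^2/2}\Phi(-y)\ge1/(C(1+y))$ gives
\[
\psi_p(\lambda,x)\ge\lambda+(p-e^{-2\lambda})\,y^2/2-\log(C(1+y)).
\]
Summing over the classes, we get $\Lambda(\lambda)\ge\lambda-C'$ for large $\lambda$. Hence the convex function $I$ is finite, and so continuous, on $(0,1)$.

\begin{proof}[Proof of Lemma \ref{lem:gup}]
Fix $\lambda>0$ and $t\ge0$ with $\lambda\delta-\Lambda(\lambda,t)\ge I(\delta)-\epsilon/2$. We may take $\eta<\delta/2$ and assume that $\G$ has exactly $m'=\lceil\alpha n\rceil$ rows, where $\alpha=\delta-\eta$. Put $b=\sqrt\alpha\,(e^\lambda-e^{-\lambda})$, and let $P$ be the probability in the lemma.

For a unit vector with $f(\vv)\le\eta\sqrt n$ we have $\g^T\vv\le\sqrt{D_t}+t\eta\sqrt n$. Fact \ref{f:gordon} with $y=(\eta-b)\sqrt n$, followed by Markov's inequality, gives
\begin{align*}
P\cdot\Phi(-b\sqrt n)&\le\Prob\big\{\sqrt{D_t}-\|\h\|>(b-(1+t)\eta)\sqrt n\big\}\\
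&\le e^{-nb^2+nb(1+t)\eta}\ \E e^{b\sqrt{nD_t}}\ \E e^{-b\sqrt n\|\h\|}.
\end{align*}
In the first expectation use $b\sqrt{nD_t}\le\zeta D_t+nb^2/(4\zeta)$. For the second, Laplace's method applied to the chi density gives
\[
\frac1n\log\E e^{-b\sqrt n\|\h\|}\to\max_{y>0}\Big\{\alpha\log\frac y{\sqrt\alpha}-\frac{y^2-\alpha}2-by\Big\}=-\alpha(\lambda+\zeta),
\]
the maximum being at $y=\sqrt\alpha\,e^{-\lambda}$. Finally, $\Phi(-b\sqrt n)=e^{-nb^2/2+o(n)}$ and $b^2/(4\zeta)-b^2/2=\alpha\zeta$. Altogether,
\[
\frac1n\log P\le\Lambda(\lambda,t)-\lambda\delta+\eta\big(\lambda+b(1+t)\big)+o(1).
\]
It suffices to take $\eta$ small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:glow}]
If the probability bound failed for every $a>0$, it would fail along a sequence with $n\to\infty$ and $a=a_n\downarrow0$. So consider any such sequence, and let $V$ be given by Fact \ref{f:cone} for the cone $\C=\{\z:f(\z)+a\sqrt n\|\z\|\le0\}$. Its polar is the closed cone generated by the $a\sqrt n$-neighborhood of $\B$. Thus
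\[
\E e^{\lambda V}=\E e^{\zeta\dist^2(\g,\C^\circ)},\qquad\dist(\g,\C^\circ)=\inf_{t\ge0}\big(\sqrt{D_t}-ta\sqrt n\big)_+.
\]
We claim that
\begin{equation}\label{eq:mgf}
\tfrac1n\log\E e^{\lambda V}\to\Lambda(\lambda)\qquad(\lambda>0).
\end{equation}
The upper bound follows by taking $t=t_\lambda$. For the lower bound, tilt the law of $\g$ by $e^{\zeta D_{t_\lambda}}$. The coordinates stay independent, with uniformly Gaussian tails, so $\|\g\|^2$ and $D_{t_\lambda}$ are $O(n)$ with probability tending to one. The derivative of $D_t$ at $t_\lambda$ has variance $O(n)$, and it has mean $o(n)$ because $\partial_t\Lambda(\lambda,t_\lambda)=0$. Since $D_t-cnt^2$ is convex for some $c>0$, we get $\min_tD_t\ge D_{t_\lambda}-o(n)$ with probability tending to one.

The coordinates in $S$ give $t\sqrt n\le C(\sqrt{D_t}+\|\g\|)$, and hence
\[
\dist(\g,\C^\circ)\ge(1-Ca)\min_t\sqrt{D_t}-Ca\|\g\|.
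\]
So $\dist^2(\g,\C^\circ)\ge D_{t_\lambda}-o(n)$ with tilted probability tending to one. This proves (\ref{eq:mgf}).

By (\ref{eq:mgf}), $\Lambda$ is convex. At each $\lambda>0$ it is touched from above by the smooth function $\Lambda(\cdot,t_\lambda)$, so it is continuously differentiable on $(0,\infty)$. Under the law of $V$ tilted by $e^{\lambda V}$, Chernoff's bound and (\ref{eq:mgf}) then give $V/n\to\Lambda'(\lambda)$ in probability. Undoing the tilt,
\begin{equation}\label{eq:tail}
\Prob\{V\ge\delta'n+1\}\ge e^{-n(\lambda\Lambda'(\lambda)-\Lambda(\lambda))-o(n)}\qquad\text{whenever }\Lambda'(\lambda)>\delta'.
\end{equation}

Let $\delta_1\in(\delta',1)$. Since $\Lambda(\lambda)\ge\lambda-C'$ for large $\lambda$, the derivative $\Lambda'$ eventually exceeds $\delta_1$. If $\Lambda'(0+)<\delta_1$, choose $\lambda$ with $\Lambda'(\lambda)=\delta_1$; the rate in (\ref{eq:tail}) is then $I(\delta_1)$. Otherwise let $\lambda\downarrow0$, and the rate tends to $0\le I(\delta_1)$. Letting $\delta_1\downarrow\delta'$ and using Fact \ref{f:cone} proves the probability bound.

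Finally, $\partial_\lambda\Lambda(0,t)$ is the sum in (\ref{eq:star}), so $\Lambda'(0+)\le\delta_*$. Jensen's inequality gives $\Lambda(\lambda)\ge\zeta\delta_*$, so $\Lambda'(0+)=\delta_*$. By convexity, $I(\delta)>0$ exactly when $\delta>\delta_*$.
\end{proof}

\section{Proof of Lemmas \ref{lem:round} and \ref{lem:exch}}\label{app:exch}

\begin{proof}[Proof of Lemma \ref{lem:round}]
A row of $\X$ has squared norm above $b$ with probability at most $\E\xi^2/b$. For large $b$, the probability that more than $\kappa n/6$ rows do so is at most $2^n(\E\xi^2/b)^{\kappa n/6}\le e^{-Kn}$. Fix $\X$ outside this event.

Round each $z_j$ independently to one of its two neighbors in $\Delta\Z$, so that $\E\tilde z_j=z_j$. Then $\E\|\tilde\z\|_1=\|\z\|_1$, and
\[
\E\rho(\X(\tilde\z-\z))\le\kappa n/6+nb\Delta^2\le\kappa n/3
\]
when $\Delta^2\le\kappa/(6b)$. By Markov's inequality, each of the last two requirements of the lemma fails with probability at most $1/3$. Some rounding therefore satisfies both.
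\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exch}]
Put $\beta=2M/\kappa$ and $\theta=2K/\kappa$, and define
\[
H(\X)=-\frac1\beta\log\sum_{\z\in\T}e^{-\beta\rho(\X\z)},\qquad\chi(y)=\frac1{1+e^{\theta(y-\kappa n)}}.
\]
Since $0\le\min_\T\rho(\X\z)-H(\X)\le\kappa n/2$, we have
\[
\Prob\{\min_\T\rho(\X\z)\le\kappa n\}\le2\,\E\chi(H(\X)),\qquad
\E\chi(H(\X'))\le\Prob\{\min_\T\rho(\X'\z)\le2\kappa n\}+e^{-Kn}.
\]

Freeze all entries except one entry $x$ in a column outside $J$, and let $F(x)$ be the value of $\chi(H)$. Each term of $\rho$ lies in $[0,1]$, so $H$ varies by at most $1$ as $x$ ranges over $\R$. The first three derivatives of $H$ in $x$ are bounded in terms of $L$ and $\beta$. Also $|\chi'|\le\theta\chi$ and $|\chi''|+|\chi'''|\le C\chi$. Consequently
\[
F(x)\ge e^{-\theta}F(0),\qquad|F''(x)|+|F'''(x)|\le CF(0)\qquad(x\in\R),
\]
with $C$ depending only on $\kappa,K,L,M$. The second order Taylor remainder of $F$ at $0$ is thus at most $CF(0)\min\{x^2,|x|^3\}$.

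Let $Y,Y'$ have the two given laws. By dominated convergence, $\E[Y^2\min\{1,|Y|/\sqrt n\}]\to0$, and likewise for $Y'$. Their first two moments agree, so
\[
\E F(Y/\sqrt n)\le\E F(Y'/\sqrt n)+o(1/n)F(0)\le(1+o(1/n))\,\E F(Y'/\sqrt n),
\]
uniformly in the frozen entries. Replacing at most $n^2$ entries one at a time gives $\E\chi(H(\X))\le e^{o(n)}\E\chi(H(\X'))$.
\end{proof}

\section{Proof of Lemma \ref{lem:small}}\label{app:small}

Take any sequence of unit vectors, ordered so that $|b_1|\ge|b_2|\ge\cdots$, and let $t\to0$ along it. After passing to a subsequence, $b_1\to c_1$, $b_2\to c_2$, and $\sum_{j\ge3}b_j\xi_j$ converges in law to some $Y$; tightness holds because its variance is at most one. By the portmanteau theorem, the upper limit of the probabilities is at most $\Prob\{c_1\xi+c_2\xi'+Y=0\}$, where the three variables are independent.

If $c_2\ne0$, then $c_1\ne0$. For every $y$, the Cauchy--Schwarz inequality gives
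\[
\Prob\{c_1\xi+c_2\xi'=y\}=\sum_x\Prob\{\xi=x\}\,\Prob\{\xi=(y-c_1x)/c_2\}\le\sum_x\Prob\{\xi=x\}^2=\Prob\{\xi=\xi'\}.
\]
If $c_2=0$, Lindeberg's central limit theorem shows that $Y$ is $N(0,1-c_1^2)$. The limit law then has no atoms if $|c_1|<1$, and it is the law of $\pm\xi$ if $|c_1|=1$. In all cases its mass at zero is at most $q$.

In the setting of Theorem \ref{thm:mean}, the sum $\sum_{j\ge3}b_j\xi_j$ also carries a deterministic shift. If the shift tends to infinity along a subsequence, the probabilities tend to zero there. Otherwise it only translates $Y$, and the argument applies because no atom of $\xi$ has mass above $q$. \qed

\section{Proof of Lemma \ref{lem:repair}}\label{app:repair}

Call $\y$ \emph{saturated} if $\|\y\|_\infty\le1$ and at least $\eta n/2$ of its entries have modulus one. We first find $c_0>0$ such that, with probability at least $1-2e^{-Kn}$,
\begin{equation}\label{eq:sat}
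\|\X^T\y\|^2>c_0n\qquad\text{for every saturated }\y.
\end{equation}

Let $\alpha=(1-\delta')/2$. Apply Lemma \ref{lem:round} to $\X^T$ with $\alpha/8$ in place of $\kappa$, and fix an admissible $\Delta\le1/2$. Let $t\in(0,1)$ be small and put $c_0=\alpha t^2/8$. Suppose a saturated $\y$ violates (\ref{eq:sat}). Rounding $\y/t$ gives $\tilde\y$ with entries in $t\Delta\Z$ such that
\[
\|\tilde\y\|_\infty\le2,\qquad\|\tilde\y\|^2\ge\eta n/8,\qquad\rho(\X^T\tilde\y/t)\le\alpha n/2.
\]
By (\ref{eq:rho}), at least $(1-\alpha)n$ entries of $\X^T\tilde\y$ lie in $[-t,t]$.

For fixed $\tilde\y$ these entries are independent, with variance at least $\eta/8$. Lindeberg's theorem applies uniformly over such $\tilde\y$. It shows that, for large $n$, each entry lies in any given interval of length $2t$ with probability at most $3t/\sqrt\eta$. A union bound over $\tilde\y$ and the set of entries gives probability at most
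\[
\Big(\frac5{t\Delta}\Big)^{\delta'n}2^n\Big(\frac{3t}{\sqrt\eta}\Big)^{(1-\alpha)n}\le(Ct^\alpha)^n,
\]
where $C$ does not depend on $t$. For small $t$ this is at most $e^{-Kn}$, which proves (\ref{eq:sat}).

Now take $\kappa_0\le\eta/4$ with $3\sqrt{\kappa_0}\le c_0$, and suppose $\rho(\X\vv)\le\kappa n$ with $\kappa\le\kappa_0$. Let $R=\{i:|(\X\vv)_i|\le1\}$. By (\ref{eq:rho}), $|\overline R|\le\eta n/2$ and $\|(\X\vv)_R\|_1\le\sqrt{2\kappa}\,n$. Let $\dd$ minimize
\[
\|(\X(\vv+\dd))_R\|_1+\tfrac12\|\dd\|^2.
\]
Comparison with $\dd=0$ gives $\|\dd\|^2\le3\sqrt\kappa\,n\le c_0n$. The optimality condition says that $\dd=-\X^T\y$, where $\|\y\|_\infty\le1$ and $|y_i|=1$ for every $i\in R$ with $(\X(\vv+\dd))_i\ne0$. By (\ref{eq:sat}), $\y$ is not saturated, so there are fewer than $\eta n/2$ such indices. Together with $\overline R$, this leaves at most $\eta n$ nonzero entries. \qed

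\end{document}
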